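# On minimax adaptive control under singular noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive stabilization of a functional autoregression whose nonlinearity has Hölder smoothness $s$. For regular noise, the known minimax rate is that of a regression problem in which the noise law serves as the design. We ask whether this remains true when the noise has no density.

It does not. We find the exponent of the minimax regret for every compactly supported noise whose Rényi dimensions exist and are less than one. For $s<1-1/\sqrt2$ this exponent is an infinite product, with one Rényi dimension in each factor, and it always exceeds the regression exponent. For noise with finitely many values, the regret is bounded exactly when $s>1/3$. Finally, a single strategy can stabilize all measurable nonlinearities with a given bound if and only if the noise law is not singular.

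**Keywords:** adaptive control, nonparametric uncertainty, minimax regret, Rényi dimensions.

## 1 Introduction

Information bounds valid for all control strategies were introduced for linear plants by Nemirovskii and Tsypkin [11]. Juditsky and Nazin [5, 10] carried this approach over to a nonlinearity in a Hölder class. For noise with a smooth density $q$ and Fisher information $J(q)$, they bound the regret after $n$ steps from below by a multiple of

$$n^{\frac1{2s+1}}\,\big(L/J(q)^s\big)^{\frac2{2s+1}}\int q^{\frac1{2s+1}}(x)\,dx. \tag{1}$$

For Gaussian noise and $s\le2$ they attain this bound up to a logarithmic factor.

The noise enters (1) twice: it corrupts the observations, and it chooses the points at which the nonlinearity is observed. The feedback leaves no trace in the formula. This suggests a question: *is adaptive stabilization always as easy as regression with the noise law as the design?*

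The answer is negative for singular noise. A control error moves the next output away from the set on which the noise is concentrated. The nonlinearity is less well known there, and this causes the next error. We determine the cost of this self-excitation (Theorems 1–3), and we show that without smoothness it can prevent learning altogether (Theorem 4).

Kernel and nearest neighbour controllers were studied in [13] and [15]. The recent work [8] needs only moment conditions on the noise, but treats parametric models. Bounds for sequential regression with arbitrary inputs [7, 9] do not depend on the geometry of the noise. For independent samples, the link between nearest neighbour distances and Rényi dimensions goes back to Badii and Politi [1], and it has a rigorous counterpart in quantization theory [6]. That link accounts for the exponent $\rho_0$ below. To our knowledge, the closed-loop question has not been considered before.

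## 2 The stabilization problem

As in [5], the plant is

$$y_t=-g(y_{t-1})+u_{t-1}+e_t,\qquad t=1,2,\dots, \tag{2}$$

with $y_0$ fixed. The $e_t$ are independent with common law $\mu$, zero mean and variance $\sigma^2<\infty$. A *strategy* $U$ is a sequence of Borel functions $u_t=u_t(y_0,\dots,y_t)$. The stabilization error is $\delta_t=y_t-e_t=u_{t-1}-g(y_{t-1})$.

Fix $0<s<1$ and $L,R>0$. Let $\mathcal F$ be the class of functions with $|g|\le R$ and $|g(x)-g(y)|\le L|x-y|^s$. For $p>0$ put

$$\mathcal R_n(p)=\inf_U\sup_{g\in\mathcal F}\sum_{t=1}^nE_{g,U}|\delta_t|^p .$$

The strategy may depend on $\mu$. The usual minimax regret is $\mathcal R_n(2)$, but its computation will involve other values of $p$.

Let $\mathcal I(\ell)$ be the partition of $\mathbf R$ into the cells $[k\ell,(k+1)\ell)$, and let $Z_\theta(\ell)=\sum_{I\in\mathcal I(\ell)}\mu(I)^\theta$.

**Assumption 1.** The law $\mu$ is supported in an interval $[-B,B]$, and for $0<\theta\le1$ the following limit exists:

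$$\tau(\theta)=\lim_{\ell\to0}\frac{\ln Z_\theta(\ell)}{\ln(1/\ell)}.$$

This holds, for example, for finitely supported laws and for all self-similar laws [12]. The function $\tau$ is convex and nonincreasing, and $0\le\tau(\theta)\le1-\theta$. The ratio $\tau(\theta)/(1-\theta)$ is the Rényi dimension of order $\theta$. For fixed $\theta$ and $A$ we have

$$Z_\theta(\ell)=\ell^{-\tau(\theta)}n^{o(1)}\quad\text{uniformly in } n^{-A}\le\ell\le1. \tag{3}$$

**Assumption 2.** $\tau(\theta)<1-\theta$ for some $\theta\in(0,1)$.

By convexity, the inequality then holds for all $\theta\in(0,1)$.

**Definition 1.** *For $p>0$ let*

$$\rho_0(p)=\inf\{\theta\in(0,1]:\tau(\theta)\le sp\},\qquad p'=\frac{sp-\tau(1-sp)}{1-sp},$$

*with the convention $p'=p$ if $sp\ge1$. Put $p_0=p$, $p_{k+1}=p_k'$, $\Pi_k=\prod_{i<k}(1-sp_i)_+$, and*

$$\rho(p)=\max\Big\{\Pi_\infty,\ \sup_{k\ge0}\Pi_k\,\rho_0(p_k)\Big\}.$$

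Assumption 2 ensures that $p'>0$. The definition unfolds the equation

$$\rho(p)=\max\{\rho_0(p),\ (1-sp)_+\,\rho(p')\}.$$

Below, $c$ and $C$ denote positive constants independent of $n$, $g$ and $U$.

## 3 Lower bounds

**Theorem 1.** *The following bounds hold, even if randomized strategies are allowed.*

1. *For every noise law, $\mathcal R_n(2)\ge c(s,L,R)\sum_{t=1}^nt^{-2s/(1-s)}$.*
2. *Under Assumptions 1 and 2, $\mathcal R_n(p)\ge n^{\rho(p)-o(1)}$ for every $p>0$.*

The constant in the first bound does not depend on the noise. For Gaussian noise, (1) is proportional to $(L\sigma^{3s})^{2/(2s+1)}n^{1/(2s+1)}$. It therefore underestimates the regret as long as $n\ll\sigma^{-(1-s)/s}$.

We show next that the exponent $\rho$ is attained by a certainty equivalent control.

## 4 Upper bounds: a certainty equivalent algorithm

Fix the horizon $n$ and a small $\eta>0$. Set $m=\lceil n^\eta\rceil$ and $j_{\max}=\lceil\ln^2n\rceil$.

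### 4.1 Local estimator

Let $q_v$ be the density of $e_1+vV$, where $V$ is uniform on $[0,1]$ and independent of $e_1$. Define

$$\omega(v)=\int|q_v(x)-q_v(x-v)|\,dx,\qquad \psi_v(x)=\frac1v\int_x^{x+v}\operatorname{sign}\big(q_v(z)-q_v(z-v)\big)\,dz .$$

Then $|\psi_v|\le1$, the Lipschitz constant of $\psi_v$ is at most $2/v$, and

$$E\psi_v(e_1)-E\psi_v(e_1+v)=\omega(v). \tag{4}$$

Let $\mathcal T$ be the compact set of all $x\in[-B,B]^m$ such that

$$\Big|\frac1m\sum_{i=1}^m\psi_v(x_i+w)-E\psi_v(e_1+w)\Big|\le m^{-1/4}$$

for all $v\in2^{-j_{\max}}\mathbf Z\cap(0,2R]$ and $w\in\{0,v\}$. By Hoeffding's inequality,

$$P\big((e_1,\dots,e_m)\notin\mathcal T\big)\le8R\,2^{j_{\max}}e^{-\sqrt m/2}. \tag{5}$$

In particular, $\mathcal T$ is nonempty for large $n$. For $z\in\mathbf R^m$, let $\widehat a(z)$ be the smallest $a\in[-R,R]$ that minimizes the sup-norm distance from $z+a\mathbf 1$ to $\mathcal T$.

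### 4.2 Control algorithm

The elements of $\mathcal I(2^{-j})$ are called cells of level $j$. At time $t$, let $j_t$ be the least $j<j_{\max}$ for which the level-$j$ cell containing $y_t$ has been visited fewer than $m$ times before $t$. If there is no such $j$, let $j_t=j_{\max}$.

If $j_t=0$, apply $u_t=0$. Otherwise, let $t_1,\dots,t_m$ be the first $m$ visits to the cell of level $j_t-1$ containing $y_t$, and apply

$$u_t=\widehat a(z),\qquad z_i=y_{t_i+1}-u_{t_i}=e_{t_i+1}-g(y_{t_i}).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $p,\varepsilon>0$. If $\eta$ is small enough, this algorithm satisfies $\sup_{g\in\mathcal F}\sum_{t\le n}E|\delta_t|^p\le n^{\rho(p)+\varepsilon}$ for all large $n$. Consequently,*

$$\lim_{n\to\infty}\frac{\ln\mathcal R_n(p)}{\ln n}=\rho(p).$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $p_0=2$.*

1. *If $s<1-1/\sqrt2$, then*
$$\rho(2)=\prod_{k=0}^\infty(1-sp_k)>\rho_0(2).$$
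2. *If all the Rényi dimensions equal $D\in[0,1)$, then for every $s\in(0,1)$*
$$\rho(2)=\Big(1-\frac{2s}{1-s+sD}\Big)_+,\qquad\rho_0(2)=\Big(1-\frac{2s}D\Big)_+,$$
*where the last expression is zero for $D=0$.*

**Comments.** The number $\rho_0(p)$ is the exponent of the cumulative minimax error in regression with independent design points of law $\mu$ and the same observation noise. This follows from the proofs below by keeping only Proposition 1(b) and the case $\ell=2^{-j}$ of Proposition 2. Thus $\rho-\rho_0$ is the price of closing the loop. Since the lower bound covers all strategies, probing cannot reduce this price.

The threshold $1-1/\sqrt2$ is sharp. Let $s<1/3$ and $\alpha=1/(1-2s)$. Give each dyadic rational in $(-1,1)$ with exact denominator $2^j$ a mass proportional to $2^{-j\alpha}$. Then $\tau(\theta)=(1-\alpha\theta)_+$, and the product equals $(1-3s)/(1-s)$. This is less than $\rho_0(2)=(1-2s)^2$ when $s>1-1/\sqrt2$.

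Theorem 2 determines the exponent only, and for $s\ge1/2$ it says that $\mathcal R_n(2)=n^{o(1)}$. For noise with finitely many values we can give the exact order.

**Theorem 3.** *If $\mu$ has finite support (the noise-free case included), then*

$$\mathcal R_n(2)\asymp\begin{cases}n^{(1-3s)/(1-s)},&s<1/3,\\ \ln n,&s=1/3,\\ 1,&s>1/3.\end{cases}$$

In the corresponding regression problem there are only finitely many values of $g$ to learn, whatever the smoothness.

## 5 Plants without smoothness

In regression, every bounded Borel function can be learned under every design law [14]; see [3] for dependent inputs. In closed loop this holds only for some noise laws. Let $\mathcal B$ be the class of Borel functions with $|g|\le R$. Assumptions 1 and 2 are not imposed here, and strategies are nonrandomized, as in Section 2.

**Theorem 4.**

1. *There is a strategy, depending only on $R$, such that $n^{-1}\sum_{t\le n}\delta_t^2\to0$ almost surely and in mean, for every $g\in\mathcal B$ and every $\mu$ with a nonzero absolutely continuous component.*
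2. *If $\mu$ is singular, then for every strategy and every $\varepsilon\in(0,R)$ there is $g\in\mathcal B$ such that almost surely $|\delta_t|\ge R-\varepsilon$ for all $t\ge1$.*

Thus an adaptive stabilization strategy for $\mathcal B$, in the sense of [5, Definition 2], exists if and only if $\mu$ is not singular. In the singular case no strategy has a better worst-case performance than $u_t\equiv0$.

## 6 Proof of Theorem 1

Let $\Lambda(x)=(1-|x|)_+$. We draw $g$ at random:

$$g(x)=c_0\sum_{j\ge0}2^{-js}\sum_{k\in\mathbf Z}\xi_{jk}\Lambda(2^jx-k),$$

where the $\xi_{jk}$ are independent and uniform on $[0,1]$. The $j$th term takes values in $[0,c_02^{-js}]$ and has Lipschitz constant at most $c_02^{j(1-s)}$. Hence $g\in\mathcal F$ for a suitable $c_0=c_0(s,L,R)\in(0,1]$. In this section $P$ and $E$ include the draw of $g$.

Call a coefficient *disclosed* at time $t$ if its tent function is nonzero at one of $y_0,\dots,y_{t-1}$. Let $\mathcal G_t$ be generated by the disclosed coefficients and their indices, by $e_1,\dots,e_t$, and by the randomization of the strategy. Then $y_0,\dots,y_t$ and $u_t$ are $\mathcal G_t$-measurable, and so is the set of indices to be disclosed next. By induction, given $\mathcal G_t$, the undisclosed coefficients are independent, uniform, and independent of $e_{t+1}$.

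Put $d_0=1$ and $d_t=\min\{1,\min_{i<t}|y_t-y_i|\}$. If $d_t>0$, choose $j$ with $d_t/4<2^{-j}\le d_t/2$ and an integer $k$ nearest to $2^jy_t$. The coefficient $\xi_{jk}$ is undisclosed, and its tent is at least $1/2$ at $y_t$. Therefore

$$\delta_{t+1}=X_t+w_tV_t,\qquad c_0d_t^s/8\le w_t\le1, \tag{6}$$

where $w_t$ is $\mathcal G_t$-measurable and, given $\mathcal G_t$, the variables $X_t$, $V_t=1-\xi_{jk}$ and $e_{t+1}$ are independent, with $V_t$ uniform on $[0,1]$.

In particular, the conditional density of $y_{t+1}$ is at most $1/w_t$. So all $d_t$ are positive almost surely. Also,

$$E|\delta_{t+1}|^p\ge c\,Ed_t^{sp}. \tag{7}$$

The density bound gives $P(d_{t+1}\le x\mid\mathcal G_t)\le2(t+1)x/w_t$ for all $x>0$. Integrating and applying Jensen's inequality, we get $Ed_{t+1}^{-1/2}\le C(t+1)^{1/2}(Ed_t^{-1/2})^s$. By induction,

$$Ed_t^{-1/2}\le C(t+1)^{\frac1{2(1-s)}}, \tag{8}$$

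with $C$ independent of $\mu$. Since $Ed_t^{2s}\ge(Ed_t^{-1/2})^{-4s}$, the first assertion follows from (7).

For the second assertion, put $\Sigma_n(p)=\sum_{t=0}^nd_t^{sp}$ and

$$\gamma(p)=\sup\big\{\gamma:\ \inf_UP(\Sigma_n(p)\ge n^\gamma)\to1\big\}\in[0,1].$$

By (7), $\mathcal R_n(p)\ge n^{\gamma(p)-o(1)}$.

**Proposition 1.** *For every $p>0$:*

*(a)* $\gamma(p)\ge1-sp/(1-s)$;

*(b)* $\gamma(p)\ge\rho_0(p)$;

*(c)* $\gamma(p)\ge(1-sp)_+\gamma(p')$.

The theorem follows from this. By (c) and (b), $\gamma(p)\ge\Pi_k\gamma(p_k)\ge\Pi_k\rho_0(p_k)$ for all $k$. If $\Pi_\infty>0$, then $p_k\to0$, so $\gamma(p_k)\to1$ by (a), and $\gamma(p)\ge\Pi_\infty$. ∎

### 6.1 Proof of Proposition 1

We first show that no strategy can confine the output to the cells it has already visited.

**Lemma 1.** *Let $sp<1$, $0<h\le\ell\le1$, $N>0$, and*

$$\Phi=\sum_{I\in\mathcal I(\ell)}\min\{N\mu(I),\ \ell/h\}.$$

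*If $h<\ell$, call a time $t<n$ active when $w_t\ge\ell$. If $h=\ell$, call every $t<n$ active. Then for every strategy*

$$P\big(\text{at least $N$ times are active, and }\Sigma_n(p)\le h^{sp}\Phi/64\big)\le e^{-\Phi/32}.$$

**Proof:** Let $O_t$ be the number of cells of $\mathcal I(h)$ that contain one of $y_0,\dots,y_t$, and let $\Omega_t$ be their union. The intervals $[y_t-h,y_t+h]$, $t\le n$, cover $\Omega_n$. The $t$th interval adds length at most $2\min(h,d_t)\le2h^{1-sp}d_t^{sp}$ to the preceding ones. Hence

$$\Sigma_n(p)\ge h^{sp}O_n/2. \tag{9}$$

Let $\chi_t$ be the indicator that $t$ is active and $O_t\le\Phi/8$. We claim that

$$P(y_{t+1}\notin\Omega_t\mid\mathcal G_t)\ge\chi_t\Phi/(8N). \tag{10}$$

Suppose that $\chi_t=1$. If $h=\ell$, condition also on $\delta_{t+1}=x$. At most $2O_t$ cells $I$ are such that $x+I$ meets $\Omega_t$. The other cells have total mass at least $(\Phi-2O_t)/N$, which gives (10).

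If $h<\ell$, the uniform law on $[0,w_t]$ dominates one half of a mixture of uniform laws on intervals of length $\ell$. By (6), it suffices to show for each fixed $x$ that $x+\ell V+e_{t+1}$ avoids $\Omega_t$ with probability at least $\Phi/(4N)$.

Call $I\in\mathcal I(\ell)$ crowded if $\Omega_t$ occupies length at least $\ell/2$ in $x+I+[0,\ell]$. These enlarged intervals cover the line twice, so at most $4hO_t/\ell$ cells are crowded. They contribute at most $4O_t\le\Phi/2$ to $\Phi$. The other cells therefore have total mass at least $\Phi/(2N)$. When $e_{t+1}$ falls in one of them, the probability of avoiding $\Omega_t$ is at least $1/2$. This proves (10).

By (10), the process $\exp\big(-O_t+\frac\Phi{16N}\sum_{i<t}\chi_i\big)$ is a supermartingale with mean at most one. On the event in the lemma, (9) gives $O_n\le\Phi/32$. Then $\sum_{i<n}\chi_i\ge N$, and the supermartingale is at least $e^{\Phi/32}$ at time $n$. Markov's inequality completes the proof. ∎

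*Proof of (a).* By (8), $P(d_t\le n^{-1/(1-s)-\varepsilon})\le Cn^{-\varepsilon/2}$ for $t\le n$. Hence, with probability tending to one uniformly in $U$, at least half of the $d_t$ exceed $n^{-1/(1-s)-\varepsilon}$. Let $\varepsilon\to0$.

*Proof of (b).* We may assume that $\rho_0(p)>0$, so that $sp<1$. We use the usual large deviation argument at a point of differentiability of $\tau$ (cf. [6]). Take such a point $\theta\in(0,\rho_0(p))$. Then $\tau(\theta)>sp$ and $\alpha=-\tau'(\theta)>0$.

Set $N=n$, $h=\ell=n^{-1/\alpha}$ and $x_I=n\mu(I)$. By (3),

$$\sum_Ix_I^\vartheta=n^{\lambda(\vartheta)+o(1)},\qquad\lambda(\vartheta)=\vartheta+\tau(\vartheta)/\alpha,$$

and $\lambda'(\theta)=0$. Given $\varepsilon\in(0,\theta)$, choose a small $\zeta>0$ with $\lambda(\theta\pm\zeta)<\lambda(\theta)+\varepsilon\zeta$. The terms of $\sum x_I^\theta$ with $x_I\notin[n^{-\varepsilon},n^\varepsilon]$ add up to at most

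$$n^{-\varepsilon\zeta}\sum_I\big(x_I^{\theta+\zeta}+x_I^{\theta-\zeta}\big),$$

which is a negligible part of the sum. The remaining terms satisfy $\min(x_I,1)\ge n^{-\varepsilon}x_I^\theta$. As $\tau(\theta)>sp$, we obtain $h^{sp}\Phi\ge n^{\theta-\varepsilon}$ for large $n$. Lemma 1 gives $\gamma(p)\ge\theta-\varepsilon$. Points of differentiability are dense, so (b) follows.

*Proof of (c).* We may assume that $\theta=1-sp>0$ and, by (b), that $\theta\gamma(p')>\rho_0(p)$. Fix $\gamma<\gamma(p')$ and $\vartheta$ such that $\rho_0(p)<\vartheta<\theta\gamma$. Then $\vartheta<\theta$ and $\tau(\vartheta)\le sp$.

Choose $\gamma_1\in(\gamma,\gamma(p'))$. By (6), $\sum_{t<n}w_t^{p'}\ge n^{\gamma_1}$ with probability tending to one, uniformly in $U$. The terms with $w_t<n^{-1/p'}$ add up to at most one. Group the others into $O(\ln n)$ dyadic ranges. For large $n$, this event implies that

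$$\#\{t<n:w_t\ge\ell\}\ge N_\ell:=n^\gamma\ell^{-p'} \tag{11}$$

for some power of two $\ell\in[n^{-1/p'}/2,\,1]$. Necessarily $N_\ell\le n$.

Now fix any such deterministic $\ell$ with $N_\ell\le n$, and let $x_I=N_\ell\mu(I)$. Since $\theta p'=sp-\tau(\theta)$, relation (3) yields

$$\ell^{sp}\sum_Ix_I^\theta=n^{\theta\gamma+o(1)},\qquad \ell^{sp}\sum_{x_I<1}x_I^\theta\le\ell^{sp}\sum_Ix_I^\vartheta\le n^{\vartheta+o(1)}.$$

So the terms with $1\le x_I\le n$ dominate. Grouping them into dyadic ranges, we find $\kappa\in[1,n]$ such that

$$\ell^{sp}\kappa^\theta\,\#\{I:x_I\ge\kappa\}\ge n^{\theta\gamma-o(1)}.$$

Apply Lemma 1 with $N=N_\ell$ and $h=\ell/\kappa$. Here $\Phi\ge\kappa\,\#\{I:x_I\ge\kappa\}$, so that $\Phi\ge h^{sp}\Phi\ge n^{\theta\gamma-o(1)}$, uniformly in $\ell$. A union bound over the $O(\ln n)$ values of $\ell$ in (11) gives $\gamma(p)\ge\theta\gamma$. Let $\gamma\uparrow\gamma(p')$. ∎

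## 7 Proof of Theorem 2

We begin with two lemmas on the estimator. The first rests on an idea familiar from the study of fractal measures (cf. [4]): a law that is almost invariant under a shift must look one-dimensional at the scale of that shift.

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that $\omega(v)\ge cv^\varepsilon$ for $0<v\le2R$.*

**Proof:** The means of $q_v$ and $q_v(\cdot-v)$ differ by $v$, so $\omega(v)\ge v/(B+4R)$. It remains to consider small $v$.

Choose $\theta$ with $(1-\theta)/\theta=\varepsilon/2$, and put $\Delta=1-\theta-\tau(\theta)\in(0,1-\theta]$. Since $q_v(x)=\mu([x-v,x])/v$, the integral $\int q_v^\theta$ is within a factor two of $v^{1-\theta}Z_\theta(v)=v^{\Delta+o(1)}$.

Let $M=\lceil v^{-\varepsilon/2}\rceil$. We have $q_{Mv}=M^{-1}\sum_{k=0}^{M-1}q_v(\cdot-kv)$, and hence $\|q_{Mv}-q_v\|_1\le M\omega(v)$. On the other hand, $\int q_{Mv}^\theta=v^{\Delta(1-\varepsilon/2)+o(1)}$. For small $v$, therefore,

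$$v^{1-\theta}\le v^\Delta\le\int q_{Mv}^\theta-\int q_v^\theta\le\int|q_{Mv}-q_v|^\theta\le C(M\omega(v))^\theta .$$

The last step is Hölder's inequality on a bounded interval. Solving for $\omega(v)$ gives the claim. ∎

**Lemma 3.** *Fix $A\ge1$ and $\eta\in(0,1)$, and let $n$ be large. Suppose that $x\in\mathcal T$, $|a|\le R$, $\beta\ge n^{-A}$ and $\|z+a\mathbf 1-x\|_\infty\le\beta$. Then $|\widehat a(z)-a|\le m\beta$.*

**Proof:** There is $x'\in\mathcal T$ with $\|z+\widehat a\mathbf 1-x'\|_\infty\le\beta$. Suppose that $\widehat a-a>m\beta$; for the opposite sign, exchange $x$ and $x'$. Round $\widehat a-a$ down to a point $v\in2^{-j_{\max}}\mathbf Z$. As $2^{-j_{\max}}\le\beta$, we have $v\ge(m-1)\beta\ge n^{-A}$ and $|x_i'-x_i-v|\le3\beta$. By (4) and the definition of $\mathcal T$,

$$\omega(v)\le2m^{-1/4}+6\beta/v\le Cn^{-\eta/4}.$$

For large $n$ this contradicts Lemma 2 with $\varepsilon=\eta/(8A)$. ∎

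The outputs of the algorithm stay in a fixed bounded set, so only $O(2^{j_{\max}})$ cells are ever used. Let $G$ be the event that, for each cell of level less than $j_{\max}$ visited at least $m$ times, the vector of disturbances following its first $m$ visits lies in $\mathcal T$. Visit times are stopping times. Hence this vector, completed by independent copies if necessary, has law $\mu^{\otimes m}$. By (5), $P(G^c)\le1/n$ for large $n$.

Fix $A\ge1$, and put $j^*=\lceil A\log_2n\rceil$ and $k_t=\min(j_t,j^*)$. If $k_t\ge1$, apply Lemma 3 with $a=g(y_t)$ and $\beta=(L+1)2^{-s(k_t-1)}$. If $k_t=0$, use $|g|\le R$. In both cases,

$$|\delta_{t+1}|\le Cm\,2^{-sk_t}\quad\text{on }G. \tag{12}$$

Define

$$N_j=E\,\#\{t<n:k_t=j\},\qquad S(p)=\sum_{j\le j^*}N_j2^{-jsp}\le n .$$

Since always $|\delta_t|\le2R$, (12) implies $\sum_{t\le n}E|\delta_t|^p\le Cm^pS(p)+C$.

**Proposition 2.** *If $Asp\ge1$, then uniformly in $g\in\mathcal F$*

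$$S(p)\le m^2n^{o(1)}\Big[n^{\rho_0(p)}+S(p')^{(1-sp)_+}\Big].$$

To deduce the theorem, choose $K$ with $\Pi_K\le\Pi_\infty+\varepsilon/2$, and then $A$ with $Asp_k\ge1$ for all $k<K$. Apply the proposition to $p_0,\dots,p_{K-1}$ and use $S(p_K)\le n$. The exponent of the total error is at most

$$(p+2K)\eta+\max\Big\{\Pi_K,\ \max_{k<K}\Pi_k\rho_0(p_k)\Big\}.$$

For small $\eta$ this is less than $\rho(p)+\varepsilon$. ∎

### 7.1 Proof of Proposition 2

The level $j^*$, the time $t=0$ and the event $G^c$ each contribute at most one to $S(p)$. For $j<j^*$, a given cell of level $j$ is visited at no more than $m$ times $t$ with $k_t=j$. Thus $N_j\le Cm2^j$, which settles the case $sp\ge1$.

Let $sp<1$. Fix $i\le j^*$ and $j<j^*$, and put $\ell=\max(2^{-is},2^{-j})$. For $I\in\mathcal I(\ell)$ let

$$\nu_I=\#\{1\le t<n:\ k_{t-1}=i,\ k_t=j,\ e_t\in I\}.$$

Since $e_t$ is independent of $k_{t-1}$, we have $E\nu_I\le N_i\mu(I)$. On $G$, by (12), the outputs counted by $\nu_I$ lie within $Cm\ell$ of $I$. They belong to at most $Cm\ell2^j$ cells of level $j$, so $\nu_I\le Cm^2\ell2^j$ on $G$. A weighted geometric mean of these two bounds gives, for every $\theta\in(0,1]$,

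$$2^{-jsp}\sum_IE\,\nu_I1_G\le Cm^2\,2^{-jsp}N_i^\theta(\ell2^j)^{1-\theta}Z_\theta(\ell). \tag{13}$$

*Case $\ell=2^{-j}$.* Take any $\theta\in(\rho_0(p),1]$. Then $\tau(\theta)\le sp$, and by (3) the right side of (13) is at most $m^2n^{\theta+o(1)}$. Here $\theta$ may be arbitrarily close to $\rho_0(p)$.

*Case $\ell=2^{-is}$.* Take $\theta=1-sp$. The powers of $2^j$ cancel, and the right side of (13) is at most

$$m^2n^{o(1)}N_i^\theta\ell^{sp-\tau(\theta)}=m^2n^{o(1)}\big(N_i2^{-isp'}\big)^\theta\le m^2n^{o(1)}S(p')^\theta .$$

Summation over the $O(\ln^2n)$ pairs $(i,j)$ completes the proof. ∎

### 7.2 Proof of Corollary 1

*Part 1.* Put $a=s/(1-s)$, $\theta_k=1-sp_k$ and $P_k=\prod_{i\ge k}\theta_i$. The condition on $s$ gives $s<1/3$ and $a<1-2s$. From $p'\le sp/(1-sp)$ we see that $p_k$ decreases to zero and that $\theta_k(1-ap_{k+1})\ge1-ap_k$. Iterating, we get $P_k\ge1-ap_k>0$. Further,

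$$1+p_{k+1}=\frac{1-\tau(\theta_k)}{\theta_k}\le\frac1{1-2s}<\frac1a,$$

so that $P_{k+1}(1+p_{k+1})\ge(1-ap_{k+1})(1+p_{k+1})>1$. Now use $P_k=P_{k+1}\theta_k$, the convexity of $\tau$, and $\tau(0+)\le1$:

$$\tau(P_k)\le1-P_{k+1}+P_{k+1}\tau(\theta_k)=1-\theta_kP_{k+1}(1+p_{k+1})<sp_k .$$

By continuity of $\tau$, $\rho_0(p_k)<P_k$. Hence $\Pi_k\rho_0(p_k)<\Pi_\infty$ for every $k$.

*Part 2.* Here $\tau(\theta)=D(1-\theta)$, which gives the formula for $\rho_0$. The function $f(p)=(1-sp/(1-s+sD))_+$ satisfies $f\ge\rho_0$ and $f(p)=(1-sp)_+f(p')$. Thus $f(2)=\Pi_kf(p_k)\ge\Pi_k\rho_0(p_k)$. Either $\Pi_\infty=0$ or $p_k\to0$, and in both cases $f(2)=\Pi_\infty$. ∎

## 8 Proof of Theorem 3

The lower bound is the first part of Theorem 1. For the upper bound, let $e_-$ and $e_+$ be the smallest and largest values of the noise.

Call a dyadic cell $I$ of length $h$ *resolved* once it has been visited and the values $z=y_{t+1}-u_t$ recorded at its visits satisfy

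$$\max z-\min z\ge e_+-e_--Lh^s.$$

This happens at the latest when both $e_-$ and $e_+$ have followed visits to $I$. So the expected number of visits to $I$ while it is unresolved is bounded by a constant. For a resolved cell,

$$\inf_Ig\le e_+-\max z\le\sup_Ig+Lh^s .$$

Modify the algorithm of Section 4.2 as follows. Take $j_{\max}=\lceil(\log_2n)/(1-s)\rceil$, replace "visited fewer than $m$ times" by "unresolved", and use the estimate $e_+-\max z$. Then $|\delta_{t+1}|\le C2^{-sj_t}$ for all $t$.

Split the times $0,\dots,n-1$ into maximal runs on which $j_t$ strictly increases. The sum of $2^{-2sj_t}$ over a run is at most a constant times its first term. Suppose that a run starts at $t\ge1$ with $j_t=j<j_{\max}$. Then $j_{t-1}\ge j$, so $y_t$ lies within $C2^{-sj}$ of the support of $\mu$. It therefore belongs to one of $C2^{j(1-s)}$ fixed cells of level $j$, and that cell is unresolved. Consequently,

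$$\sum_{t\le n}E\delta_t^2\le C\Big(1+\sum_{j<j_{\max}}2^{j(1-3s)}+n2^{-2sj_{\max}}\Big),$$

which has the stated order. ∎

## 9 Proof of Theorem 4

### 9.1 Noise with an absolutely continuous component

Let $f_1,f_2,\dots$ list the right-continuous step functions with finitely many rational jump points and rational values in $[-R,R]$.

**Lemma 4.** *Let $\mu$ be nonsingular, $g\in\mathcal B$ and $\varepsilon>0$. There are an integer $l$ and a function $f^*$ in the list such that the feedback $u_t=f^*(y_t)$ gives $E\delta_{t+1}^2\le\varepsilon$ for all $t\ge l$ and all $y_0$.*

**Proof:** We have $\mu(dx)\ge\lambda q(x)dx$ for some $\lambda\in(0,1)$ and some bounded, compactly supported density $q$. We may thus regard each $e_t$ as drawn from $q$ with probability $\lambda$. Let $\mathcal A$ be a finite rational $\varepsilon_1$-net of $[-R,R]$. Let $Q$ be the sum of the transition kernels of (2) under the constant controls $a\in\mathcal A$.

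Under any $\mathcal A$-valued feedback we have $|\delta_t|\le2R$. So after a draw from $q$, the law of the output is dominated by a fixed finite measure $\nu_0$. Looking back to the last such draw, we obtain for $t\ge l$ and all Borel sets $W$

$$P(y_t\in W)\le(1-\lambda)^l+\nu(W),\qquad\nu=\sum_{i<l}\nu_0Q^i .$$

The measure $\nu$ is finite and does not depend on the feedback. Choose an $\mathcal A$-valued $f^*$ in the list with $\nu(|f^*-g|>\varepsilon_1)\le\varepsilon_1$. Then

$$E\delta_{t+1}^2\le\varepsilon_1^2+4R^2\big((1-\lambda)^l+\varepsilon_1\big).$$

This is at most $\varepsilon$ if $\varepsilon_1$ and $l$ were chosen suitably. ∎

Divide time into blocks, the $b$th of length $b$. The blocks with square $b$ are *test blocks*. In them we use the $f_i$ according to a fixed schedule in which each occurs infinitely often. In any other block we use the feedback, among those already tested, whose past outputs have the smallest mean square.

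Consider the steps at which $f^*$ is used. Outside a subset of these steps of density zero, the conditional mean of the squared error, given the history $l$ uses earlier, is at most $\varepsilon$. Write $y_t^2=\delta_t^2+2\delta_te_t+e_t^2$. By the strong laws for martingales and for independent variables, the running mean square of $f^*$ is eventually below $\sigma^2+2\varepsilon$. The same then holds for every feedback at the moment it is selected for a non-test block.

Let $n$ lie in block $b$. At most $\sqrt b$ feedbacks have been used by then. Discard the test blocks and the last non-test block of each feedback. This removes $O(b^{3/2})=o(n)$ steps. They contribute $o(n)$ to $\sum y_t^2$ almost surely, by the bound $y_t^2\le8R^2+2e_t^2$ and the strong law for $e_t^21\{|e_t|>M\}$ with $M$ arbitrarily large. By the selection rule, the remaining steps contribute at most $(\sigma^2+2\varepsilon)n+O(1)$.

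Since $n^{-1}\sum_{t\le n}(y_t^2-\delta_t^2)\to\sigma^2$ and $\varepsilon$ is arbitrary, $n^{-1}\sum_{t\le n}\delta_t^2\to0$ almost surely. The errors are bounded, so the convergence also holds in mean.

### 9.2 Singular noise

We construct a plant that stores the whole history in its current output. The first step is a Cantor scheme of the kind used for orthogonal measures in [2].

Let $\mu^v$ be the law of $v+e_1$. By Fubini's theorem, for each $v'$ the laws $\mu^v$ and $\mu^{v'}$ are mutually singular for almost all $v$. Enumerate the intervals $(i\varepsilon/2,(i+1)\varepsilon/2)$, $i\in\mathbf Z$, as $T_1,T_2,\dots$.

At stage $k$, choose one point in $T_k$ and two points inside each interval of stage $k-1$, in such a way that the laws $\mu^v$ of the chosen points $v$ are pairwise singular. Take disjoint compact sets $C_v$ with $\mu^v(C_v)>1-2^{-k}$. Choose $r\in(0,2^{-k}]$ so small that the sets $C_v+[-r,r]$ are disjoint, and the intervals $[v-r,v+r]$ are disjoint and lie inside their parent intervals. The latter are the intervals of stage $k$.

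Define $\varphi_k=v$ on $C_v+[-r,r]$ and $\varphi_k=0$ elsewhere. Let $\varphi=\lim\varphi_k$ where a finite limit exists, and $\varphi=0$ otherwise. Let $\mathcal K$ be the set of points that belong to a stage-$k$ interval for all large $k$. It meets each $T_i$ in a Cantor set. By the Borel–Cantelli lemma,

$$\varphi(x+e_1)=x\quad\text{almost surely, for every }x\in\mathcal K. \tag{14}$$

Delete from $\mathcal K$ the countably many $x$ with $P(x+e_1=y_0)>0$.

Let $H=\bigsqcup_{t\ge0}\mathbf R^{t+1}$ be the space of histories, and view the strategy as a Borel map $U:H\to\mathbf R$. Fix Borel injections $\iota_i:H\to\mathcal K\cap T_i$. For each $\mathbf y\in H$ there is a first $i$ such that

$$T_i\subset[U(\mathbf y)-R,\,U(\mathbf y)+R]\cap\{x:|x|\ge R-\varepsilon\}.$$

Put $\iota(\mathbf y)=\iota_i(\mathbf y)$ for this $i$. Then $\iota$ is a Borel injection. By the Lusin–Souslin theorem, it has a Borel left inverse $\pi:\mathbf R\to H$.

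Define $\mathbf h(y_0)=(y_0)$. For $y\ne y_0$, let $\mathbf h(y)$ be the history $\pi(\varphi(y))$ followed by $y$. Finally, set

$$g(y)=U(\mathbf h(y))-\iota(\mathbf h(y)).$$

Then $g\in\mathcal B$. Suppose that $\mathbf h(y_t)=(y_0,\dots,y_t)$, as is true for $t=0$. Then $\delta_{t+1}=\iota(y_0,\dots,y_t)\in\mathcal K$, so $|\delta_{t+1}|\ge R-\varepsilon$. Since $e_{t+1}$ is independent of $\delta_{t+1}$, we have almost surely $y_{t+1}\ne y_0$ and, by (14), $\varphi(y_{t+1})=\delta_{t+1}$. Hence $\mathbf h(y_{t+1})=(y_0,\dots,y_{t+1})$, and induction completes the proof. ∎
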